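# Stochastic Packing-Market Planning: Smaller Ratios and Unrestricted Compensation Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Stochastic Packing-Market Planning problem (SPMP), a planner notifies deals of size at most $k$, and each notified deal is committed to independently at random. The planner executes a disjoint collection of the committed deals and pays compensation for the rest. Golovin gave a $4k/(1-\rho/2)$-approximation, assuming that the largest ratio $\rho$ of compensation to payoff is at most 1. His ratio is $8k$ at $\rho=1$. Under the same assumption we obtain a randomized $\big((5/4+\delta)k+O_\delta(1)\big)$-approximation for every fixed $\delta>0$, using a concave program and one call to a recent algorithm for weighted $k$-Set Packing. We also give a deterministic $(2k+1)$-approximation for arbitrary nonnegative compensation costs.

**Keywords:** Approximation Algorithms, Stochastic Optimization, Set Packing, Overbooking

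## 1. INTRODUCTION

A seller who cannot bind customers in advance has a reason to overbook. Suppose an agency assembles trips from unsold seats and hotel rooms. If it offers each seat to one customer, most seats stay empty, because most offers are ignored. If it offers each seat to many, it must turn away customers who have already accepted, and compensate them. The compensation can easily exceed the margin on a sale.

Golovin [13] modeled this tradeoff as SPMP. We are given a ground set $V$ and a collection $\mathcal D$ of *deals*, each a nonempty subset of $V$ of size at most $k$. Deal $S$ has a probability $p(S)$, a payoff $w(S)\ge 0$ and a compensation cost $c(S)\ge0$. A *plan* proceeds as follows.

1. It notifies some of the deals.
2. Each notified deal $S$ is *committed* independently with probability $p(S)$.
3. It *executes* a packing (a pairwise disjoint collection) of committed deals. It receives $w(S)$ for each executed deal and pays $c(S)$ for each other committed deal.

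Let $\mathrm{OPT}$ be the largest expected profit of any plan, with no limit on computation in either stage. Our plans must run in polynomial time in both stages.

Put $\rho:=\max_S c(S)/w(S)$. The main theorem of [13] gives the ratio $4k/(1-\rho/2)$ when $\rho\le1$. Its proof bounds $\mathrm{OPT}$ by the profit available when lost deals are free. That benchmark becomes useless for large costs. Take $n$ deals that share an element, each with $p=1/n$, $w=1$ and $c=n^2$. The benchmark is at least $1-1/e$, whereas $\mathrm{OPT}=1/n$. We therefore account for the compensation that the optimal plan itself must pay.

**Our Contributions.** We prove three guarantees for SPMP with independent commitments. Here $\delta,\varepsilon>0$ are arbitrary constants.

| Assumption | Ratio | Algorithm | Statement |
|---|---|---|---|
| $\rho\le1$ | $\big(\frac{9+\rho}{8}+\delta\big)k+O_\delta(1)$ | randomized | Corollary 3.2 |
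| $p(S)(w(S)+c(S))\le\eta\, w(S)$ for all $S$ | $(1+\varepsilon)(1+\eta)^2(k+1)$ | randomized | Theorem 3.1 |
| none | $2k+1$ | deterministic | Theorem 4.1 |

The first lowers the leading coefficient at $\rho=1$ from $8$ to $5/4$. The second approaches $k+1$ as the probabilities become small. The third is below Golovin's ratio for every $k$ and every $\rho\le 1$, and it holds for all larger $\rho$ as well.

We do not determine the optimal coefficient. The known lower bound, inherited from Set Packing, is $1/4$. We also do not address truthfulness.

### 1.1 Related Work.

SPMP with all probabilities equal to 1 is weighted $k$-Set Packing. Berman [4] gave a $((k+1)/2+\varepsilon)$-approximation for that problem when $k$ is fixed. Hajiaghayi and Mittal [15] and Hu, Ma, Wu, Zhang and Chen [17] recently showed that the best polynomial-time ratio is $(1/4+o(1))k$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$. We use the following form of their algorithmic result.

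**FACT 1.1** ([17, Theorem 2]). *For every fixed $\delta>0$, weighted $k$-Set Packing has a deterministic polynomial-time algorithm with ratio $(1/4+\delta)k+O_\delta(1)$.*

This settles SPMP asymptotically when all costs are zero, since one can then notify everything. For positive costs we know of no published improvement on [13]. However, rounding methods for packing LPs have advanced since then. Contention resolution [9] is now a standard tool, and Brubach, Sankararaman, Srinivasan and Xu [7], improving on Bansal et al. [2], round stochastic $k$-set packing LPs within $k+o(k)$. Rounding Golovin's LP in this spirit gives a ratio of about $k/(1-\rho\ln(1+1/\rho))$, which is $3.26k$ at $\rho=1$. We regard this as the proper baseline. Corollary 3.2 improves its leading coefficient once $\rho$ exceeds about $0.034$, and our main algorithm attains the baseline coefficient for every $\rho>0$ (Remark 2.3).

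Work on stochastic sparsifiers [5, 10] limits the number of queries but does not subtract their cost from the objective. Singla [18] subtracts such costs but probes adaptively. Simultaneous search [8] and simultaneous hiring offers [11] are nonadaptive, but involve a single capacity constraint.

Several of our tools are borrowed. Lemma 2.1 is the easy direction of Border's characterization of reduced-form auctions [6]. Scaling the whole optimal solution by about $1/k$ was suggested by the sampled greedy algorithm of Feldman, Harshaw and Karbasi [12]. Our concave program is akin to Skutella's convex relaxations for scheduling [19], and our sequential rounding toward target probabilities is in the style of Alaei [1]. Section 4 uses the local ratio technique [3], with fractional conflicts like those of Hoefer, Kesselheim and Vöcking [16]. Its analysis uses a random comparison point, as smoothness proofs for first-price auctions do [20].

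**Notations and Conventions.** Inputs are rational. Deals with $p(S)=0$ or $w(S)=0$ never help, and we discard them. Let $\mathcal D_v$ be the set of deals containing $v$, and let $\Gamma(S)$ be the set of deals other than $S$ that meet $S$. For a vector $a$ and a set $X$ of deals, $a(X):=\sum_{S\in X}a(S)$. We write $x^+:=\max\{x,0\}$ and define
$$u(S):=w(S)+c(S),\qquad \eta:=\max_S \frac{p(S)u(S)}{w(S)}.$$
The profit of a plan is the total $u$ of its executed deals minus the total $c$ of its committed deals.

Fix a deterministic optimal plan, and let $\mathcal O$ be the set of deals it notifies. For $S\in\mathcal O$, let $q(S)$ be the probability that it executes $S$, given that $S$ is committed. Then
$$\mathrm{OPT}=\sum_{S\in\mathcal O}p(S)\big(q(S)u(S)-c(S)\big).\tag{1.1}$$
We omit the argument $S$ when it is clear.

## 2. THE OPTIMAL EXPECTED PROFIT

We need an upper bound on $\mathrm{OPT}$ that is sensitive to compensation. The starting point is that deals sharing an element cannot all have $q(S)$ close to 1, unless their probabilities are small.

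**LEMMA 2.1.** *Let $v\in V$ and $X\subseteq\mathcal O\cap\mathcal D_v$, and let $0\le r(S)\le p(S)$ for $S\in X$. Then*
$$\sum_{S\in X}r(S)q(S)\le1-\prod_{S\in X}(1-r(S)).$$

PROOF. Mark each $S\in X$ with probability $r(S)/p(S)$, independently of everything else. The event that $S$ is marked and executed has probability $r(S)q(S)$. These events are disjoint, since all deals of $X$ contain $v$. Each implies that some deal of $X$ is marked and committed, and the right side is the probability of that. ∎

For $0\le x<1$ define
$$L(x):=-\ln(1-x)-x=\sum_{j\ge2}x^j/j .$$
Both $L$ and $L'(x)=x/(1-x)$ are convex and increasing, and both vanish at 0. The series shows that
$$L(\theta x)\le\theta^2L(x)\qquad(0\le\theta\le1).\tag{2.1}$$
For $z\ge0$ let $\mathcal D_v^z:=\{S\in\mathcal D_v: c(S)>z\}$. In the following concave program, $a(S)$ is a target for the probability that our plan executes $S$. The second term of the objective will cover the compensation.
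$$\begin{aligned}\text{maximize}\quad&\Psi(a):=\sum_{S}w(S)a(S)-\frac1{k^2}\sum_{v\in V}\int_0^\infty L\big(k\,a(\mathcal D_v^z)\big)\,dz\\ \text{subject to}\quad&0\le a(S)\le \frac{p(S)}{k+1}\quad\forall S\in\mathcal D,\qquad a(\mathcal D_v)\le\frac1{k+1}\quad\forall v\in V.\end{aligned}\tag{2.2}$$

This program treats a deal as infinitely divisible, so it charges the deal for conflicting with itself. The next theorem bounds the resulting error by the value of an ordinary, deterministic packing problem.

**THEOREM 2.2.** *Let $Z^*$ be the optimal value of (2.2), and let $\nu$ be the maximum of $\sum_{S\in P}p(S)w(S)$ over packings $P\subseteq\mathcal D$. Then*
$$\mathrm{OPT}\le(k+1)Z^*+\frac{1+\rho}{2}\,\nu\qquad\text{and}\qquad \mathrm{OPT}\le(1+\eta)^2(k+1)Z^*.$$

PROOF. Let $\mathcal O^+:=\{S\in\mathcal O: qu>c\}$. For $S\in\mathcal O^+$ set
$$r:=\min\Big\{p,\ 1-\frac{c}{qu}\Big\},\qquad y:=rq.$$
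For all other deals set $r=y=0$. Observe that $r<1$ whenever $c>0$. Define
$$B:=\sum_S w\,y,\qquad Q:=\sum_{S:\,c>0}c\,\big(-\ln(1-r)-y\big).$$
Every term of $Q$ is nonnegative. We first show that
$$(k+1)Z^*\ge\theta B-\theta^2Q\qquad\text{for all }\theta\in[0,1].\tag{2.3}$$

The vector $a:=\theta y/(k+1)$ is feasible, because $y\le p$ and Lemma 2.1 gives $y(\mathcal D_v)\le1$. Applying the lemma to $\mathcal O^+\cap\mathcal D_v^z$ and taking logarithms, we get
$$L\big(y(\mathcal D_v^z)\big)\le\sum_{S\in\mathcal D_v^z}\big(-\ln(1-r)-y\big).$$
Integrate over $z$ and sum over $v$. Deal $S$ appears for $z<c(S)$ and for at most $k$ elements $v$, so the result is at most $kQ$. By (2.1), the term subtracted in $\Psi(a)$ is therefore at most
$$\frac1{k^2}\Big(\frac{\theta k}{k+1}\Big)^2kQ\le\frac{\theta^2Q}{k+1}.$$
This proves (2.3).

Next we compare $B-Q$ with $\mathrm{OPT}$. A deal $S\in\mathcal O^+$ contributes $\int_0^r\big(qu-\frac c{1-s}\big)ds$ to $B-Q$. Its contribution to (1.1) is larger by
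$$\int_0^r\frac{cs}{1-s}\,ds+(p-r)(qu-c).$$
For $s<r$ we have $c/(1-s)\le qu$. If $r<p$, then $qu-c=qur$. So the excess is at most $qur^2/2+qur(p-r)$. Deals outside $\mathcal O^+$ contribute nothing positive to (1.1), and hence
$$\mathrm{OPT}\le B-Q+\sum_{S\in\mathcal O^+}qu\,r\,(p-r/2).\tag{2.4}$$

Since $r(p-r/2)\le p^2/2$ and $u\le(1+\rho)w$, the last sum is at most
$$\frac{1+\rho}2\sum_{S\in\mathcal O}(pq)(pw).$$
Here $pq$ is the probability that the optimal plan executes $S$. Thus $\sum(pq)(pw)$ is the expected weight of a random packing under the weights $pw$, and is at most $\nu$. Taking $\theta=1$ in (2.3) gives the first bound.

Alternatively, $qu\,r(p-r/2)\le pu\,y\le\eta\,wy$. With $\theta=1/(1+\eta)$, inequality (2.4) becomes
$$\mathrm{OPT}\le(1+\eta)B-Q=(1+\eta)^2(\theta B-\theta^2Q),$$
and (2.3) gives the second bound. ∎

**REMARK 2.3.** The program also yields the baseline of Section 1.1. Suppose $\rho>0$. Take $y=pq$ on $\mathcal O$ and $y=0$ elsewhere, and let $a=\theta y/(k+1)$ with $\theta=1/(1+\rho)$. By (2.1), $L(k\,a(\mathcal D_v^z))\le(\frac k{k+1})^2L(\theta)\,y(\mathcal D_v^z)$. Therefore
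$$(k+1)Z^*\ge\big(\theta-\rho L(\theta)\big)\sum_S wy\ \ge\ \big(1-\rho\ln(1+1/\rho)\big)\mathrm{OPT}.$$

## 3. THE MAIN ALGORITHM

Theorem 2.2 suggests preparing two plans and running the better one. One plan rounds the concave program. The other notifies a packing and never overbooks.

**THEOREM 3.1.** *Suppose we have a deterministic polynomial-time $\alpha$-approximation for weighted $k$-Set Packing, and let $\varepsilon>0$. The algorithm of Figure 1 can be implemented in polynomial time so that its expected profit $\mathbf E[A]$ satisfies*
$$\frac{\mathrm{OPT}}{\mathbf E[A]}\le(1+\varepsilon)\min\Big\{k+1+\frac{1+\rho}2\,\alpha,\ \ (1+\eta)^2(k+1)\Big\}.$$

Substituting Fact 1.1 gives the following.

**COROLLARY 3.2.** *For every fixed $\delta>0$, SPMP with $\rho\le1$ has a randomized polynomial-time algorithm with ratio*
$$\Big(\frac{9+\rho}8+\delta\Big)k+O_\delta(1)\ \le\ \Big(\frac54+\delta\Big)k+O_\delta(1).$$

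To describe the algorithm, fix an order $\prec$ on the deals in which $c$ is nonincreasing. Let $\Gamma^-(S)$ and $\Gamma^+(S)$ be the members of $\Gamma(S)$ that come before and after $S$, respectively. For a feasible solution $a$ of (2.2), define
$$\ell_v(S):=\sum_{S'\in\mathcal D_v,\ S'\prec S}a(S'),\qquad \ell(S):=\sum_{v\in S}\ell_v(S),\qquad x(S):=\frac{a(S)}{1-\ell(S)}.$$
Feasibility gives $\ell(S)\le k/(k+1)$, so $x(S)\le(k+1)a(S)\le p(S)$. Working from the last deal to the first, define
$$g(S):=\Big(u(S)-\sum_{S'\in\Gamma^+(S)}x(S')g(S')\Big)^+.$$

> **First stage**
> 1. Solve (2.2), obtaining $a$. Compute $x$ and $g$.
> 2. Find an $\alpha$-approximate packing $P$ for the weights $p(S)w(S)$.
> 3. If $\sum_{S\in P}p(S)w(S)\ge\Psi(a)$, notify $P$. Otherwise notify each $S$ with $g(S)>0$ independently with probability $x(S)/p(S)$.
>
> **Second stage**
>
> Scan the committed deals in the order $\prec$. Execute each one that is disjoint from those already executed.

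**Figure 1: The main algorithm.**

### 3.1 Analysis

We show that the randomized branch of step 3 earns at least $\Psi(a)$, for any feasible $a$. We bound its gains first and its costs second.

**LEMMA 3.3.** *Let $e(S)$ be the probability that the randomized branch executes $S$. Then $\sum_S u(S)e(S)\ge\sum_S u(S)a(S)$.*

PROOF. For any vector $f$, exchanging the order of summation gives
$$\sum_S f(S)\Big(g(S)+\sum_{S'\in\Gamma^+(S)}x(S')g(S')\Big)=\sum_S g(S)\Big(f(S)+x(S)f(\Gamma^-(S))\Big).\tag{3.1}$$
The coefficient of $f(S)$ on the left is at least $u(S)$, with equality when $g(S)>0$.

Take $f=e$. Since $e(S)=0$ when $g(S)=0$, the left side equals $\sum ue$. If $g(S)>0$, then $S$ is notified and committed with probability $x(S)$, independently of what happens to earlier deals. By the union bound,
$$e(S)\ge x(S)\big(1-e(\Gamma^-(S))\big).$$
So the right side is at least $\sum gx$.

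Now take $f=a$. The left side is at least $\sum ua$. We have $a(\Gamma^-(S))\le\ell(S)$ and $a(S)+x(S)\ell(S)=x(S)$, so the right side is at most $\sum gx$. Hence $\sum ue\ge\sum gx\ge\sum ua$. ∎

**LEMMA 3.4.** *We have*
$$\sum_S c(S)\big(x(S)-a(S)\big)\le\frac1{k^2}\sum_v\int_0^\infty L\big(k\,a(\mathcal D_v^z)\big)\,dz.$$

PROOF. By definition, $x(S)-a(S)=a(S)L'(\ell(S))$. The number $\ell(S)$ is the average of the numbers $k\ell_v(S)$ for $v\in S$, together with $k-|S|$ zeros. Since $L'$ is convex and $L'(0)=0$,
$$L'(\ell(S))\le\frac1k\sum_{v\in S}L'\big(k\ell_v(S)\big).$$
Writing $c(S)=\int_0^\infty\mathbf 1[c(S)>z]\,dz$, we bound the left side of the lemma by
$$\frac1{k^2}\sum_v\int_0^\infty\sum_{S\in\mathcal D_v^z}k\,a(S)\,L'\big(k\ell_v(S)\big)\,dz.$$
By the choice of $\prec$, the set $\mathcal D_v^z$ is an initial segment of $\mathcal D_v$. The inner sum is thus a left Riemann sum of the increasing function $L'$ on $[0,k\,a(\mathcal D_v^z)]$. It is at most $L(k\,a(\mathcal D_v^z))$. ∎

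We can now prove Theorem 3.1. In the randomized branch, $S$ is committed with probability at most $x(S)$. By the two lemmas, the expected profit is at least
$$\sum ua-\sum cx=\sum wa-\sum c\,(x-a)\ge\Psi(a).$$
The other branch executes every committed deal and earns $\sum_{S\in P}pw\ge\nu/\alpha$. With exact computation, then, $\mathbf E[A]\ge\max\{Z^*,\nu/\alpha\}$. Theorem 2.2 gives $\mathrm{OPT}\le R\max\{Z^*,\nu/\alpha\}$, where $R$ is the minimum appearing in Theorem 3.1.

It remains to account for precision. Each integral in (2.2) is a sum of at most $|\mathcal D|$ terms. On the feasible polytope the arguments of $L$ lie in $[0,k/(k+1)]$, where $L'\le k$. The ellipsoid method [14] therefore finds a feasible rational $a$ with $\Psi(a)\ge Z^*-\zeta$, in time polynomial in the input size and $\log(1/\zeta)$. Evaluating $\Psi(a)$ to within $\zeta$ in step 3 gives $\mathbf E[A]\ge\mathrm{OPT}/R-2\zeta$. Since $\mathrm{OPT}\ge\max_S pw$, it suffices to take $\zeta=\varepsilon\max_S pw/(2(1+\varepsilon)R)$. This completes the proof of Theorem 3.1.

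## 4. UNRESTRICTED COMPENSATION COSTS

Both bounds in Theorem 3.1 deteriorate as the costs grow. We now give an algorithm whose ratio depends only on $k$.

**THEOREM 4.1.** *For arbitrary nonnegative compensation costs, the deterministic algorithm of Figure 2 runs in polynomial time and has expected profit at least $\mathrm{OPT}/(2k+1)$.*

### 4.1 Our Approach

Suppose a deal, once committed, is blocked with probability $t$. It is profitable exactly when $t<1-c/u$, so we call $1-c/u$ its *tolerance*. We pick the most tolerant deal and give it the lowest priority. We then charge its neighbors for the harm they may do to it, and repeat with the modified values.

There are two kinds of charge. A neighbor of small probability coexists with the picked deal and pays whenever it is executed. A neighbor of large probability *displaces* the picked deal: the two are never both notified, and the neighbor pays once, upon notification.

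### 4.2 The Algorithm

The algorithm keeps working values $\tilde u$ and $\tilde c$, initially $u$ and $c$. A deal is *live* if it has not been picked and $\tilde u>\tilde c$.

> **Sweep.** For $i=1,2,\dots$, while some deal is live:
> 1. Pick a live deal $S_i$ maximizing $1-\tilde c/\tilde u$. Let $t_i\in(0,1]$ be this maximum. Put $T_i:=t_i/(1-t_i)$, with $T_i=\infty$ if $t_i=1$.
> 2. Put $b_i:=p(S_i)\big(\tilde u(S_i)-\tilde c(S_i)\big)$.
> 3. For each live $S\in\Gamma(S_i)$: if $p(S)>T_i$, record that $S$ displaces $S_i$ and increase $\tilde c(S)$ by $b_i/p(S)$. Otherwise decrease $\tilde u(S)$ by $b_i/t_i$.
>
> **First stage.** Scan the picked deals from last to first. Notify each one unless a deal already notified displaces it.
>
> **Second stage.** Scan the committed deals from last picked to first picked. Execute each one that is disjoint from those already executed.

**Figure 2: The algorithm for unrestricted costs.**

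The updates never raise the tolerance of a live deal, and they never revive a deal. Hence $t_1\ge t_2\ge\cdots$.

There are at most $|\mathcal D|$ steps. Since $b_i/t_i=p(S_i)\tilde u(S_i)$, the numbers $\tilde u(S)$ and $p(S)\tilde c(S)$ remain multilinear polynomials in the input values, with integer coefficients. Their denominators divide the product of the input denominators, and each step changes them by at most $\max_S u(S)$. So the running time is polynomial.

**CLAIM 4.2.** *The expected profit is at least $\sum_i b_i$.*

PROOF. Let $p_i:=p(S_i)$, and let $\tilde u_i,\tilde c_i$ be the working values of $S_i$ when it is picked. Let $n_i\in\{0,1\}$ indicate whether $S_i$ is notified, and let $e_i$ be the probability that it is executed. Split the indices $j>i$ with $S_j\in\Gamma(S_i)$ into the set $I_i$ of those that displace $S_i$ and the set $J_i$ of the rest. Undoing the updates gives
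$$u(S_j)=\tilde u_j+\sum_{i:\,j\in J_i}p_i\tilde u_i,\qquad p_j\,c(S_j)=p_j\tilde c_j-\sum_{i:\,j\in I_i}b_i.$$
The expected profit $\sum_j\big(e_ju(S_j)-n_jp_jc(S_j)\big)$ therefore equals
$$\sum_i\Big[\tilde u_i\Big(e_i+p_i\sum_{j\in J_i}e_j\Big)-n_ip_i\tilde c_i+b_i\sum_{j\in I_i}n_j\Big].$$
If $n_i=0$, then $n_j=1$ for some $j\in I_i$, so the $i$th term is at least $b_i$. If $n_i=1$, only deals indexed by $J_i$ can block $S_i$. Their executions are independent of the commitment of $S_i$, so $e_i\ge p_i(1-\sum_{j\in J_i}e_j)$. The $i$th term is then at least $p_i(\tilde u_i-\tilde c_i)=b_i$. ∎

It remains to prove $\mathrm{OPT}\le(2k+1)\sum_ib_i$. Set $b(S):=b_i$ if $S=S_i$, and $b(S):=0$ if $S$ is never picked.

**CLAIM 4.3.** *For every deal $S$ and every $s\in(0,1]$,*
$$p(S)\big(s\,u(S)-c(S)\big)\le b(S)+\sum_{\substack{i:\ S_i\cap S\ne\emptyset\\ t_i>1-s}}b_i\,\kappa_i,\qquad\text{where }\ \kappa_i:=\begin{cases}1&\text{if }p(S)>T_i,\\ p(S)s/t_i&\text{otherwise.}\end{cases}$$

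PROOF. Follow the quantity $\Phi:=p(S)(s\tilde u(S)-\tilde c(S))$, which starts equal to the left side. A step $i$ that updates $S$ lowers $\Phi$ by exactly $b_i\kappa_i$. The steps with $t_i>1-s$ form an initial segment of the sweep.

If $S$ is picked during this segment, then $\Phi\le b(S)$ at that moment. Otherwise, at the end of the segment, $S$ either has $\tilde u\le\tilde c$ or is live with tolerance at most $1-s$. In both cases $\Phi\le0$. Adding back the decreases proves the claim. ∎

We will average Claim 4.3 over a random $s$. Let $\xi$ be uniform on $[3/7,2]$. Then
$$G(x):=\Pr[\xi>x]=\min\Big\{1,\ \tfrac7{11}(2-x)^+\Big\},\qquad \mathbf E[1/\xi]=\tfrac7{11}\ln\tfrac{14}3<1.$$
Let $\mathcal O':=\{S\in\mathcal O:q(S)>0\}$. For $S\in\mathcal O'$ and $t\in(0,1]$, with $T:=t/(1-t)$, define
$$d(S):=\frac{1-q(S)}{q(S)},\qquad \varphi_t(S):=\frac{\min\{p(S),T\}\;q(S)\;G\big(d(S)/T\big)}{t}.$$
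When $t=1$ we read $d(S)/T$ as 0.

**CLAIM 4.4.** *For every $S\in\mathcal O'$,*
$$p(S)\big(q(S)u(S)-c(S)\big)\le b(S)+\sum_{i:\,S_i\cap S\ne\emptyset}b_i\,\varphi_{t_i}(S).$$

PROOF. Apply Claim 4.3 with $s=1/(1+d/\xi)$, multiply by $q/s$, and take expectations. We have $\mathbf E[q/s]\le q(1+d)=1$. So the left side becomes at least $p(qu-c)$, and the first term on the right becomes at most $b(S)$.

Step $i$ appears in the sum exactly when $d/\xi<T_i$, an event of probability $G(d/T_i)$. On this event,
$$\frac qs\,\kappa_i\le\frac{\min\{p,T_i\}\,q}{t_i}.$$
Indeed, equality holds if $p\le T_i$. If $p>T_i$, then $\kappa_i=1$ and $1/s<1+T_i=T_i/t_i$. ∎

**CLAIM 4.5.** *For every $v\in V$ and $t\in(0,1]$, we have $\sum_{S\in\mathcal O'\cap\mathcal D_v}\varphi_t(S)\le2$.*

PROOF. Denote the sum by $N$. Lemma 2.1 with $r=p$ gives $tN\le1$, which settles the case $t\ge1/2$. Assume $t<1/2$, so that $T<1$.

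Suppose $\lambda,\mu\ge0$ satisfy $G(x)\le(\lambda-\mu x)^+$ for all $x\ge0$. Let $X$ consist of the deals in $\mathcal O'\cap\mathcal D_v$ with $\lambda-\mu d/T>0$, and put $r:=\min\{p,T\}$. Using $qd=1-q$ and then Lemma 2.1,
$$tN\le\sum_{S\in X}r\Big[\Big(\lambda+\frac\mu T\Big)q-\frac\mu T\Big]\le\Big(\lambda+\frac\mu T\Big)\Big(1-\prod_{S\in X}(1-r)\Big)-\frac\mu T\sum_{S\in X}r.$$
The last expression is affine in each $r(S)$ separately, so its maximum over $[0,T]^X$ is attained at a corner. At a corner with $m$ coordinates equal to $T$, its value is
$$\sum_{j=0}^{m-1}h_j,\qquad\text{where } h_j:=(\lambda T+\mu)(1-T)^j-\mu.$$
Thus $tN\le\sum_{j\ge0}h_j^+$. The sequence $h_j$ is nonincreasing, with $h_0=\lambda T$ and $h_1=T(\lambda(1-T)-\mu)$. Recall that $T/t=1+T$.

*Case $T\le1/2$.* Take $\lambda=14/11$ and $\mu=7/11$. Then $h_1\ge0$ and $h_2=\mu T^2(2T-3)<0$. Hence
$$N\le\frac{h_0+h_1}t=\frac7{11}(1+T)(3-2T)\le\frac7{11}\cdot\frac{25}8<2.$$

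*Case $1/2<T<1$.* Take $\lambda=2/(1+T)$ and $\mu=\lambda(1-T)$. The line $\lambda-\mu x$ is decreasing. Its value at $x=3/7$ is $(8+6T)/(7+7T)\ge1$, and its value at $x=2$ is $\lambda(2T-1)\ge0$. So its positive part dominates $G$. Here $h_1=0$, and $N\le h_0/t=2$. ∎

Finally, sum Claim 4.4 over $\mathcal O'$. Deals in $\mathcal O\setminus\mathcal O'$ contribute nothing positive to (1.1), so Claim 4.5 gives
$$\mathrm{OPT}\le\sum_ib_i+\sum_ib_i\sum_{v\in S_i}\ \sum_{S\in\mathcal O'\cap\mathcal D_v}\varphi_{t_i}(S)\le(2k+1)\sum_ib_i.$$
Together with Claim 4.2, this proves Theorem 4.1.

## 5. APPLICATIONS

The improvements already matter at the small values of $k$ in two markets proposed in [13].

**Travel Packages.** Here $k=5$, and the ratio of [13] at $\rho=1$ is 40. Theorem 3.1 with Berman's algorithm [4] gives $9+\varepsilon$ for $\rho\le1$. Theorem 4.1 gives 11, however large the compensation.

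**Pairwise Matching.** In a dating service $k=2$, and the ratio of [13] at $\rho=1$ is 16. Maximum weight matching can be solved exactly, so Theorem 3.1 gives $4+\varepsilon$ for $\rho\le1$. Theorem 4.1 gives 5 for arbitrary costs.

## 6. CONCLUSIONS AND OPEN PROBLEMS

With independent commitments, SPMP can be approximated within $2k+1$ for all costs, and with leading coefficient arbitrarily close to $5/4$ when no cost exceeds the corresponding payoff. Both results rest on charging the optimal plan for its own lost deals. Several questions remain.

1. *The optimal coefficient.* Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, it lies in $[1/4,5/4]$ for $\rho\le1$ and in $[1/4,2]$ in general. Is SPMP strictly harder to approximate than $k$-Set Packing?
2. *Truthfulness.* Golovin's mechanism is truthful in expectation, and its guarantee assumes costs below payoffs. Is there a mechanism that is truthful in expectation and has ratio $O(k)$ for arbitrary costs?
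3. *Correlation.* Lemma 2.1 and the analyses of both second stages use independence. Which forms of correlation still allow a ratio that does not depend on the costs?
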